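# SHARP RANK BOUNDS FOR TARGET-FACTOR IDENTIFICATION IN DUAL NON-IID TIME SERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2027) identify the target-relevant factors of a switching time series by first identifying all $d$ latent coordinates, using a contrast matrix of rank $2d$. They ask whether an observed target permits weaker requirements. We determine how far the rank can be lowered in the worst case. We consider one static context, factorized transitions on a common box, and $C^2$ decoders, and we compare the equivalent models that use the fewest target coordinates, say $k$.

Suppose that the model satisfies a constant-rank condition (analyticity suffices), the target map has rank $q$, and the contrast matrix has rank at least $2d-\kappa$ with independent first-derivative columns. Then at most $\min\{\lfloor\kappa/2\rfloor,\,k-q,\,d-k\}$ nuisance dimensions can leak into the recovered target factors, and explicit gamma models attain this bound for all parameter values. For $d\ge3$, the worst-case identification threshold is therefore $2d-1$. The lower bound holds even when the latent process and the target mechanism are known. In contrast, under a first-derivative condition that $k$ contrasts can meet, almost every polynomial perturbation of a scalar target in a $C^3$ model has identifiable factors.

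## 1 INTRODUCTION

In a dual non-IID time series, an environment stays fixed along each sequence while a mechanism state switches within it. Anonymous (2027), henceforth the source paper, recover this hierarchy, then the latent coordinates, and finally the coordinates $C$ on which a target $Y$ depends. The last step inherits the requirement of the second: a matrix $M_\rho$ of contrast derivatives must have rank $2d$. Their conclusion asks when targets and mechanism variation can identify $C$ without full coordinate recovery.

The obstruction is visible in three dimensions. Take independent gamma variables, parameterized by shape and rate,
$$c_1\sim\mathrm{Ga}(\alpha,\lambda_1),\qquad c_2\sim\mathrm{Ga}(\alpha+\beta,\lambda_2),\qquad v\sim\mathrm{Ga}(\beta,\lambda_1),$$
and let $Y=\log c_1+\log c_2+\varepsilon$. If the mechanism state varies all four parameters, the rank is $4=2d-2$. The map
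$$(c_1,c_2,v)\longmapsto\Big(\frac{c_1c_2}{c_1+v},\ c_1+v,\ \frac{c_2v}{c_1+v}\Big)\tag{1}$$
preserves independence and preserves $Y$. Its only effect on the law is to exchange $\lambda_1$ and $\lambda_2$. Because states are unlabeled, a symmetric set of states hides this exchange. Yet the new target factors depend on the nuisance $v$. We show that this rate, two missing contrasts for one leaked dimension, is the worst possible in the class described above.

The rank-$2d$ condition goes back to Hyvärinen et al. (2019). Existing subspace results separate changing from invariant factors (Kong et al., 2022; Li et al., 2023). Sparsity results use a family of tasks (Lachapelle et al., 2023) or a hypothesis relating the true and fitted Jacobians (Zheng et al., 2026). To our knowledge, none gives a matching lower bound for target factors. Map (1) itself is classical. Appendix B gives credits and comparisons. Our contributions are:

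- **A lower bound.** At rank $2d-2\ell$, we construct two models that differ only in their decoders, have the same observed law, and disagree on $\ell$ target dimensions. In the extreme case, their target factors share nothing but the regression function.
- **A matching upper bound.** Under a constant-rank condition and independence of the first-derivative columns, models with the fewest target coordinates cannot disagree more. In particular, they agree at rank $2d-1$.
- **A generic guarantee.** In $C^3$ models whose target coordinates are locally determined by the contrasts, almost every polynomial perturbation of a scalar target has identifiable factors. The nuisance coordinates need not vary across states at all.

## 2 TARGET BLOCKS AND LEAKAGE

### 2.1 Problem Setup

**Transitions and contrasts.** Fix one static context. The observation is $X_t=f(Z_t)$, where $f$ is a $C^2$ embedding of an open box $\Omega\subseteq\mathbb R^d$, that is, a product of open intervals. The index $u=(e,h,r)$ collects the environment, latent history, and recurrent state. Each transition density $p_u(z)=\prod_jp_{u,j}(z_j)$ is positive and continuous on $\Omega$.

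A *contrast* is a log ratio $\log(p_u/p_{u'})$. We stack $m$ contrasts, assumed $C^2$, into $\rho(z)=\sum_j\rho_j(z_j)\in\mathbb R^m$ and set
$$G=[\rho_1'\ \cdots\ \rho_d'],\qquad M_\rho=[\rho_1'\ \cdots\ \rho_d'\ \ \rho_1''\ \cdots\ \rho_d''].$$
The source paper's Condition B1 requires $\operatorname{rank}M_\rho=2d$ almost everywhere.

**Target.** Given the latent process, the law of $Y_t$ is a one-to-one function of $\phi(Z_t)$, where $\phi$ is a nonconstant, vector-valued $C^1$ map. An example is $Y_t=\phi(Z_t)+\varepsilon_t$ with independent noise.

**Identification convention.** A *chart* is a $C^2$ diffeomorphism $\psi$ from $\Omega$ onto an open box such that every $\psi_\#p_u$ is a product law. Each chart yields a model with the same law of $(X,Y)$, with coordinates $\tilde z=\psi(z)$, decoder $f\circ\psi^{-1}$, and target map $\phi\circ\psi^{-1}$. Conversely, once states are matched (Theorem 1 of the source paper), an equivalent model of this form with decoder $\tilde f$ gives the chart $\tilde f^{-1}\circ f$. Our positive results are statements about charts.

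### 2.2 Minimal Charts

For a chart $\psi$, define
$$J(\psi)=\{j:\partial_j(\phi\circ\psi^{-1})\not\equiv0\},\qquad C_\psi=\psi_{J(\psi)},\qquad V_\psi=\psi_{-J(\psi)}.$$
We call $C_\psi$ the *target block*. By positivity and continuity, $Y\perp\!\!\!\perp\tilde Z_{-J}\mid\tilde Z_J$ holds exactly when $J\supseteq J(\psi)$. Thus the source paper's Assumption 2, uniqueness of the inclusion-minimal sufficient set, holds in every chart and cannot select among them.

We therefore let the target select. A chart is *minimal* if $|J(\psi)|$ takes its least value $k$ over all charts. Counterexample F.1 shows that some selection is needed below rank $2d$. The *leakage* between minimal charts is
$$L(\psi,\psi')=\max_{z\in\Omega}\operatorname{rank}D(C_\psi,C_{\psi'})(z)-k .$$
Equivalently, it is the largest rank of $\partial C_{\psi'}/\partial V_\psi$. It vanishes exactly when each block is a function of the other. The target block is *identified* if $L=0$ for all pairs of minimal charts.

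**Condition R** (Constant rank patterns)**.** There is a dense open set $U\subseteq\Omega$ on which every set of columns of $M_\rho$, and every set of columns of $D\phi$, has constant rank.

Condition R holds whenever $\rho$ and $\phi$ are real analytic. It imposes nothing on competing charts. Under it, ranks refer to their values on $U$, and we write $q=\operatorname{rank}D\phi\ge1$.

## 3 FROM CONTRAST RANK TO TARGET FACTORS

### 3.1 Lower Bound

**Theorem 1** (Indistinguishable target blocks)**.** *Let $1\le q\le k\le d$ and $0\le\ell\le\min\{k-q,d-k\}$. For any $K_E\ge1$ environments and $K_R\ge2d+1$ recurrent states, there are a latent process $Z_t=(C_t,V_t)$ on $(0,\infty)^d$, a target $Y_t=\phi(C_t)+\varepsilon_t$ with $\dim C_t=k$ and $\operatorname{rank}D\phi=q$, and two rational decoders, such that:*

1. *The transition densities and $\phi$ are analytic. Everywhere, $\operatorname{rank}G=d$ and $\operatorname{rank}M_\rho=2d-2\ell$. The $2k$ columns of $M_\rho$ belonging to $C$ are independent, as are the $2(d-k)$ columns belonging to $V$.*
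2. *Apart from the equality $\operatorname{rank}M_\rho=2d$, both models satisfy Conditions A–C and Assumptions 1–2 of the source paper, recalled in Lemma C.4.*
3. *The two decoders give the same law of $(X_t,Y_t)_{t\ge1}$ in each environment.*
4. *Both models are minimal, and the leakage between them is $\ell$.*

The models have the same latent law and target mechanism, so no prior or penalty on these objects can separate them. Each of $C$ and $V$, taken alone, meets the full rank condition.

*Proof sketch.* We compose $\ell$ copies of (1) and reverse the coordinate order. This permutes the parameters of a gamma family, and we choose a set of states invariant under the permutation. For minimality, we tilt the law by the target and follow a chart-independent matrix. Nuisance coordinates contribute a constant to this matrix, and each target coordinate contributes rank at most one. Appendix C has the details.

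At rank $d+1$ the ambiguity can be total.

**Corollary 1** (Only the trivial guarantees survive)**.** *In the construction of Theorem 1, take $k\ge2$, $q=1$, $\ell=k-1$, and $d=2k-1$, so that $\operatorname{rank}M_\rho=d+1$. Let $g$ be any measurable encoder into a Euclidean space. The following hold almost surely.*

1. *If $C_t$ is a function of $g(X_t)$ under both decoders, then $g(X_t)$ determines all of $X_t$.*
2. *If $g(X_t)$ is a function of $C_t$ under both decoders, then it is a function of $\mathbb E[Y_t\mid X_t]$.*

### 3.2 Matching Upper Bound

**Theorem 2** (Leakage bound)**.** *Assume Condition R, $\operatorname{rank}M_\rho\ge2d-\kappa$, and $\operatorname{rank}G=d$. Then any two minimal charts satisfy*
$$L(\psi,\psi')\le\min\{\lfloor\kappa/2\rfloor,\ k-q,\ d-k\}.\tag{2}$$
*If $\kappa\le1$, the hypothesis $\operatorname{rank}G=d$ follows from the other two.*

*Proof sketch.* Reduce the second-derivative columns modulo the first-derivative columns. Group coordinates whose residues are proportional, and put the zero residues in a separate group. Every chart acts separately on these groups, and a group of size $n$ costs at least $n-1$ units of rank. Minimal charts use equally many target coordinates in each group and share the gradient of the target there. This limits the group's leakage to $(n-1)/2$. Appendix D has the details.

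**Corollary 2** (Exact threshold)**.** *For all $1\le q\le k\le d$ and $\kappa\ge0$, some model satisfying the hypotheses of Theorem 2 attains (2). In particular, under Condition R, rank at least $2d-1$ identifies the target block. Rank $2d-2$ can fail to do so whenever $q<k<d$.*

This follows by taking $\ell$ in Theorem 1 equal to the right side of (2). In the worst case, a scalar target thus saves exactly one unit of rank when $d\ge3$. The source paper's rank-path experiment ends at rank seven with $d=4$, which is this threshold.

### 3.3 Generic Targets

The target in Theorem 1 is linear in the coordinates $\log z_j$, but it is tuned to the mechanisms. Most targets need much less variation.

Fix $J\subseteq[d]$ with $|J|=k\ge1$, and let $G_{-J}$ consist of the columns of $G$ outside $J$. Suppose $G$ and $G_{-J}$ have constant rank on a dense open set $U$, and define there
$$\delta=k+\operatorname{rank}G_{-J}-\operatorname{rank}G .$$
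By rank–nullity, $\delta$ is the dimension of the projection of $\ker G$ onto the coordinates in $J$.

**Theorem 3** (Generic target identification)**.** *Let $\rho$ be $C^3$ and $\delta=0$. Let $\phi_0(z_J)$ be any scalar $C^3$ function, and let $\mathcal P$ be the space of polynomials in $z_J$ of degree at most $6d+2$. For Lebesgue-almost every $g\in\mathcal P$, under the target map $\phi=\phi_0+g$, the vector $z_J$ is a function of $C_\psi$ in every chart $\psi$. Consequently, the true chart is minimal and its target block $z_J$ is identified.*

The condition $\delta=0$ holds if $\operatorname{rank}G=d$. It also holds for $k$ contrasts that depend only on $z_J$ and have independent gradients, however large $d$ is.

*Proof sketch.* Suppose a competing nuisance coordinate moves $z_J$. Then two equations in the derivatives of $\phi$ hold along an entire hypersurface. By additivity of the contrasts, these equations involve the unknown chart only through finitely many numbers. Evaluating them at enough points overdetermines the system. Appendix E has the details.

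## 4 CONCLUSION

For models satisfying Condition R with $\operatorname{rank}G=d$, the worst-case leakage between minimal charts is exactly (2). Under Condition R, the rank needed for target recovery therefore drops from $2d$ to $2d-1$, and no further in general. Generic targets need only a first-derivative condition.

These are population results within one static context, and they identify the block rather than its individual coordinates. We do not know whether (2) holds when $\operatorname{rank}G<d$. Proposition F.2 gives a partial converse to Theorem 3, but it leaves open the case $\delta=1$ and the case $\delta=\dim\ker G=2$.

# APPENDIX

## A CORE NOTATION

| Symbol | Meaning |
|---|---|
| $\rho,\ G,\ M_\rho$ | Contrasts, their first derivatives, and the full contrast matrix |
| $\psi,\ J(\psi),\ C_\psi$ | Chart, its target indices, and its target block |
| $d,\ k,\ q$ | Latent dimension, minimal block size, and rank of the target map |
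| $\kappa,\ L$ | Bound on the rank deficiency, and leakage |
| $\delta$ | Number of target directions that the contrasts miss to first order |

## B RELATED WORK

**Identification from mechanism variation.** Differentiating an additive contrast identity twice is the method of Hyvärinen et al. (2019), which the source paper applies to recurrent states. Lemma D.2 uses the same identity modulo first derivatives. Geometrically, this is the classical observation that translation coordinates diagonalize the second fundamental form. Kong et al. (2022) and Li et al. (2023) recover subspaces defined by which factors change across domains or labels. In Theorem 1 every factor changes. The source paper's Counterexample 4 has rank deficiency at least four and concerns coordinates, while its Counterexample 7 has singular support. Neither gives a rank threshold for the target block.

**Target-relevant representations.** Selecting a representation by the sparsity of its predictors is an established idea. Lachapelle et al. (2023) use a family of sparse linear tasks, and arXiv:2612.17731 treats nonlinear task heads. Zheng et al. (2026) identify task-relevant blocks under sparsity, a spanning condition on target gradients, and a support-inclusion hypothesis involving the fitted model. For $q=1$, our examples have spanning gradients and equal sparsity. Those two properties alone therefore do not suffice, even with contrast rank $2d-2$.

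**Independence-preserving maps.** We use the beta–gamma independence property, whose converse is due to Lukacs (1955). Up to coordinate order, (1) is the braid move of Lusztig (1994), and its action on gamma variables appears in Chhaibi (2015). Its iterate is a variant of geometric row insertion (see Corwin et al., 2014). Sasada and Uozumi (2024) and Gyotoku (2026) study planar independence-preserving maps, whereas positive leakage in (2) needs $d\ge3$. We claim no novelty for the distributional identity. The new elements are its use as a hidden symmetry of a target model, the proof that no chart is sparser, and the matching bound.

**Genericity.** Measuring genericity through finite-dimensional perturbations follows Hunt et al. (1992). Proposition F.2 adapts the measure-preserving construction of Hyvärinen and Pajunen (1999).

## C PROOFS OF THE LOWER BOUND

**Proof roadmap.** We construct a gamma family and its symmetry, compute the ranks, prove minimality, and embed the family in a switching process.

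One fact is used in all proofs. For any chart $\psi$, each $\psi_\#p_u$ has a positive continuous product density, and Jacobians cancel in ratios. Hence
$$\rho\circ\psi^{-1}(\tilde z)=\sum_j\tilde\rho_j(\tilde z_j),\tag{3}$$
where $\tilde\rho_j$ collects the log ratios of the $j$th marginals. Each $\tilde\rho_j$ is $C^2$ because the left side is.

### C.1 The gamma family

Write $z=(c_1,\dots,c_k,v_1,\dots,v_{d-k})$ and $n=\ell+1$. Under $p_\theta$ the coordinates are independent, with
$$c_1\sim\mathrm{Ga}(\alpha,\lambda_1),\qquad c_{i+1}\sim\mathrm{Ga}(\alpha+\beta_i,\lambda_{i+1}),\qquad v_i\sim\mathrm{Ga}(\beta_i,\lambda_i)\qquad(1\le i\le\ell).$$
The other $d-2\ell-1$ coordinates are *free*: each is gamma with its own shape and rate. Thus $\theta\in(0,\infty)^{2d-2\ell}$, and $p_\theta(z)\propto e^{\theta\cdot T(z)}/\prod_jz_j$. The components of $T$ are
$$T_\alpha=\sum_{i\le n}\log c_i,\qquad T_{\beta_i}=\log(c_{i+1}v_i),\qquad T_{\lambda_i}=-(c_i+v_i)\quad(i\le\ell),\qquad T_{\lambda_n}=-c_n,$$
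together with $(\log z_j,-z_j)$ for each free coordinate. The target map is
$$\phi(z)=\Big(\sum_{i\le k-q+1}\log c_i,\ \log c_{k-q+2},\ \dots,\ \log c_k\Big).$$
It has rank $q$ and depends on all of $c_1,\dots,c_k$. Note that $n\le k-q+1$.

Put $t_1=c_1$ and, for $i=1,\dots,\ell$,
$$c_i'=t_i+v_i,\qquad v_i'=\frac{c_{i+1}v_i}{t_i+v_i},\qquad t_{i+1}=\frac{c_{i+1}t_i}{t_i+v_i}.\tag{4}$$
Set $c_n'=t_n$. Let $\iota$ replace $(c_1,\dots,c_n)$ by $(c_n',\dots,c_1')$ and $(v_1,\dots,v_\ell)$ by $(v_\ell',\dots,v_1')$, fixing the free coordinates. Let $\theta^*$ be $\theta$ with the lists $(\beta_1,\dots,\beta_\ell)$ and $(\lambda_1,\dots,\lambda_n)$ reversed.

**Lemma C.1** (Symmetry)**.** *The map $\iota$ is a diffeomorphism of $(0,\infty)^d$, rational with rational inverse. It satisfies $\iota_\#p_\theta=p_{\theta^*}$ and $\phi\circ\iota=\phi$. The derivative of its first $k$ components with respect to $v$ has rank $\ell$ everywhere.*

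*Proof.* Each step of (4) applies
$$(t,v,c)\mapsto(cB,\ c(1-B),\ t+v),\qquad B=t/(t+v),$$
which is a rational involution of $(0,\infty)^3$. This proves the first claim.

The beta–gamma property states that $t\sim\mathrm{Ga}(\alpha,\lambda)$ and $v\sim\mathrm{Ga}(\beta,\lambda)$ are independent if and only if $B\sim\mathrm{Beta}(\alpha,\beta)$ and $t+v\sim\mathrm{Ga}(\alpha+\beta,\lambda)$ are independent. Let $c\sim\mathrm{Ga}(\alpha+\beta,\lambda')$ be independent of such a pair. Applying the property in both directions shows that the three outputs are independent, with laws $\mathrm{Ga}(\alpha,\lambda')$, $\mathrm{Ga}(\beta,\lambda')$, and $\mathrm{Ga}(\alpha+\beta,\lambda)$. By induction, all final outputs are independent, with
$$c_i'\sim\mathrm{Ga}(\alpha+\beta_i,\lambda_i),\qquad v_i'\sim\mathrm{Ga}(\beta_i,\lambda_{i+1}),\qquad c_n'\sim\mathrm{Ga}(\alpha,\lambda_n).$$
Reversing the order gives $p_{\theta^*}$.

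The identities $c_i't_{i+1}=t_ic_{i+1}$ give $\prod_{i\le n}c_i'=\prod_{i\le n}c_i$, so $\phi\circ\iota=\phi$. Finally, $(\partial c_i'/\partial v_j)_{i,j\le\ell}$ is triangular with unit diagonal, and no $c_i'$ involves $v_j$ for $j>\ell$. □

In the next two lemmas, take finitely many parameters that affinely span $\mathbb R^{2d-2\ell}$, and contrast each with one reference among them. Then $\rho$ is an injective affine function of $T$.

**Lemma C.2** (Ranks)**.** *The rank statements in part 1 of Theorem 1 hold.*

*Proof.* We may replace $\rho$ by $T$. Let $\Lambda$ be the linear map sending $\theta$ to all $2d$ shapes and rates, so that $T=\Lambda^\top(\log z_j,-z_j)_{j\le d}$. The first and second derivatives of $(\log z_j,-z_j)$ form an invertible $2\times2$ matrix. Hence the columns of $M_\rho$ belonging to a set of coordinates have the same rank as the map from $\theta$ to the shapes and rates of those coordinates. That map is injective for the set of all coordinates, surjective for $C$, and surjective for $V$.

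Suppose $DT\,\dot z=0$. Then $\dot c_n=0$, and the free components of $\dot z$ vanish. If $\dot c_{i+1}=0$ with $i\le\ell$, then $T_{\beta_i}$ gives $\dot v_i=0$, and $T_{\lambda_i}$ gives $\dot c_i=0$. Downward induction yields $\dot z=0$, so $\operatorname{rank}G=d$. □

### C.2 Minimality

**Lemma C.3** (No sparser chart)**.** *Every chart $\psi$ for these laws has $|J(\psi)|\ge k$.*

*Proof.* By (3), $T\circ\psi^{-1}=\sum_j\tilde T_j(\tilde z_j)$ with $C^2$ summands. Let $\eta$ be the parameter vector with entry one at $\alpha$ and at the shapes of $c_{n+1},\dots,c_k$, and zero elsewhere. Then $\eta\cdot T=\sum_{i\le k}\log c_i$ is the sum of the components of $\phi$. Therefore
$$\eta\cdot\tilde T_j\ \text{ is constant for every }j\notin J(\psi).\tag{5}$$

Fix a positive $\theta$, and set $\theta_\tau=\theta+\tau\eta$ for $\tau\ge0$. Let $s_j$ and $\mu_j$ be the shape and rate of $z_j$ under $\theta_\tau$. The function
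$$F_\tau=\theta_\tau\cdot T=\sum_j(s_j\log z_j-\mu_jz_j)$$
has exactly one critical point, $z_j=s_j/\mu_j$, with Hessian $-\operatorname{diag}(\mu_j^2/s_j)$. At that point define
$$\Sigma(\tau)=DT\,(-\nabla^2F_\tau)^{-1}DT^\top .$$
A Hessian at a critical point transforms as a bilinear form under $C^2$ changes of coordinates. Thus $\Sigma(\tau)$ is the same in every chart.

In the chart $\psi$ the Hessian is diagonal, so
$$\Sigma(\tau)=\sum_j\frac{\tilde T_j'\,\tilde T_j'^{\top}}{-\theta_\tau\cdot\tilde T_j''}.$$
The critical set of an additive function on a box is the product of the critical sets of its summands. Hence the $j$th term is evaluated at the unique critical point of $\theta_\tau\cdot\tilde T_j$. By (5), the terms with $j\notin J(\psi)$ do not depend on $\tau$. Calling their sum $\Sigma_0$, we obtain
$$\operatorname{rank}(\Sigma(\tau)-\Sigma_0)\le|J(\psi)|\qquad\text{for all }\tau\ge0.$$

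Now compute in the original coordinates, using the principal submatrix indexed by the rates $\mu_1,\dots,\mu_k$ of $c_1,\dots,c_k$. The corresponding components of $T$ are $-(c_i+v_i)$ or $-c_i$, and they involve disjoint variables. The submatrix is therefore diagonal. Its $i$th entry is the sum of the shapes of those variables divided by $\mu_i^2$.

The shape of each $c_i$ increases by $\tau$, while nuisance shapes and all rates stay fixed. So this submatrix of $\Sigma(\tau)-\Sigma_0$ equals $\tau\operatorname{diag}(\mu_i^{-2})$ plus a constant matrix. It is invertible for large $\tau$, which gives $|J(\psi)|\ge k$. □

### C.3 The switching process

Let $\mathcal W=\{w_1,\dots,w_{K_R}\}$ consist of one half of each standard basis vector of $\mathbb R^{2d-2\ell}$, together with the vectors $\frac{j}{2K_R}\mathbf 1$ for $0\le j<K_R-(2d-2\ell)$. Set
$$\theta_{e,r}=e\mathbf 1+w_r,\qquad A^{(e)}=\gamma_eI+(1-\gamma_e)\mathbf 1\mathbf 1^\top/K_R,\qquad e\in[K_E],\quad 0<\gamma_e<1.$$
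Use one static context, and observe at least one sequence from each environment. Given $E=e$, let $R_t$ be the stationary chain with transition matrix $A^{(e)}$. Given the states, draw $Z_t\sim p_{\theta_{e,R_t}}$ independently. Let $\varepsilon_t$ be independent standard Gaussian noise. The two decoders are $f_0=\mathrm{id}$ and $f_1=\iota^{-1}$.

**Lemma C.4** (Remaining hypotheses)**.** *Both models satisfy the source paper's Conditions A–C and Assumptions 1–2, except for the rank equality.*

*Proof.* By Lemma C.1, all observed state-conditional laws have the form $p_\theta$. Take the admissible class to consist of hidden Markov models with such observed emissions, distinct across states, and with positive invertible transition matrices.

*Condition A* asks for linearly independent path laws, coverage of states and transitions, distinct kernels, an invertible transition matrix, and minimal order. The functions $x^{s-1}e^{-\mu x}$ with distinct $(s,\mu)$ are linearly independent, and so are their tensor products. This gives independence of the path laws throughout the class. It also gives minimal order, since the one-time marginal has $K_R$ distinct components. The other clauses hold because $A^{(e)}$ is positive and invertible and the $w_r$ are distinct.

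*Assumption 1* asks that a fixed functional of the observed kernel equal $b_e+w_r$, with both assignments injective. The parameter $\theta$ is such a functional. Its value is $e\mathbf 1+w_r$ under $f_0$ and $e\mathbf 1+w_r^*$ under $f_1$.

*Condition B* asks, besides rank, for a regular decoder, factorization, connected support and fibers, and no nonconstant time-invariant function of the dynamic state. The first three are immediate. In any representation, the dynamic state is a function of $X_t$. Since $(X_t,X_{t+1})$ has a positive density in every environment, a time-invariant function of $X_t$ is constant almost everywhere.

*Condition C* aligns different static contexts and is vacuous for one context. *Assumption 2* holds by Section 2.2. □

*Proof of Theorem 1.* Within each environment, the $\theta_{e,r}$ affinely span the parameter space. Parts 1 and 2 therefore follow from Lemmas C.2 and C.4.

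The map $\theta\mapsto\theta^*$ permutes coordinates, so it fixes $\mathbf 1$ and permutes $\mathcal W$. Hence $\theta_{e,r}^*=\theta_{e,\pi(r)}$ for one permutation $\pi$, and every $A^{(e)}$ is invariant under $\pi$. Lemma C.1 now shows that the processes $(E,\pi(R),\iota(Z),Y)$ and $(E,R,Z,Y)$ have the same law. Applying $\iota^{-1}$ to the third component gives part 3.

Relative to the first model, the two charts are $\mathrm{id}$ and $\iota$, and both have $J=[k]$. They are minimal by Lemma C.3, and their leakage is $\ell$ by Lemma C.1. □

*Proof of Corollary 1.* Write $X_t=(c,v)$. The target block is $c$ under $f_0$ and is $c'$, reversed, under $f_1$. Put $P_i=c_1\cdots c_i$ and $P_i'=c_1'\cdots c_i'$, with $P_0'=1$. From (4),
$$t_i=P_i/P_{i-1}',\qquad v_i=(P_i'-P_i)/P_{i-1}',\qquad P_k'=P_k .$$
Thus $c$ and $c'$ determine $v$, which proves part 1.

These formulas also show that $X_t\mapsto(P_{1:\ell},P'_{1:\ell},P_k)$ is a diffeomorphism onto $\{P_i'>P_i>0\ (i\le\ell),\ P_k>0\}$. In part 2 we have
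$$g=g_0(P_{1:\ell},P_k)=g_1(P'_{1:\ell},P_k)$$
almost everywhere on this set. For almost every $P_k$ and every integer $N\ge1$, the equality holds almost everywhere on $(0,N)^\ell\times(N,\infty)^\ell$. By Fubini's theorem, $g_0(\cdot,P_k)$ is almost everywhere constant on $(0,N)^\ell$. Letting $N\to\infty$ shows that $g$ is a function of $\log P_k=\mathbb E[Y_t\mid X_t]$. □

## D PROOFS OF THE UPPER BOUND

**Proof roadmap.** We first treat the first-derivative hypothesis. We then show that all charts respect one partition of the coordinates, and count leakage in each part. Condition R is assumed throughout.

**Lemma D.1** (First-order degeneracy costs two)**.** *If $\operatorname{rank}G<d$, then $\operatorname{rank}M_\rho\le2d-2$.*

*Proof.* Choose a minimal dependent set $I$ of columns of $G$, and $i\in I$. On $U$ we have $\rho_i'=\sum_{j\in I\setminus\{i\}}a_j(z)\rho_j'$. The coefficients are $C^1$ because the columns on the right are independent and $C^1$. Differentiating in $z_i$ gives $\rho_i''=\sum_{j\in I\setminus\{i\}}(\partial_ia_j)\rho_j'$. Both columns of coordinate $i$ therefore lie in the span of the other $2d-2$. □

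Assume now that $\operatorname{rank}G=d$. For $z\in U$, let $n_i$ be the class of $\rho_i''(z_i)$ in $\mathbb R^m/\operatorname{im}G(z)$. Put $B_0=\{i:n_i=0\}$, and divide the other indices into classes $B_1,\dots,B_b$ according to the line spanned by $n_i$. By Condition R, this partition does not depend on $z\in U$. Since $\operatorname{rank}M_\rho\le d+b$,
$$\kappa\ \ge\ d-b\ =\ |B_0|+\sum_{a\ge1}(|B_a|-1).\tag{6}$$

**Lemma D.2** (Charts split)**.** *After a permutation of its components, every chart has the form $\psi(z)=(\psi^a(z_{B_a}))_{0\le a\le b}$, where each $\psi^a$ is a diffeomorphism between boxes.*

*Proof.* *Step 1: pointwise structure.* Fix $z\in U$, and write $\Psi=D\psi(z)$ and $\tilde G=[\tilde\rho_1'\ \cdots\ \tilde\rho_d']$. By (3), $G=\tilde G\Psi$, so $\tilde G$ is injective and has the same image as $G$. Let $\tilde n_j$ be the class of $\tilde\rho_j''$ modulo this image. Differentiating $\rho=\sum_j\tilde\rho_j\circ\psi_j$ twice and passing to the quotient gives
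$$\sum_in_i\,x_iy_i=\sum_j\tilde n_j\,(\Psi x)_j(\Psi y)_j\qquad(x,y\in\mathbb R^d).$$
Take $x$ to be the $i$th basis vector and $y$ the $j$th column of $\Psi^{-1}$. Then
$$n_i\,(\Psi^{-1})_{ij}=\tilde n_j\,\Psi_{ji}.\tag{7}$$

For $a\ge1$, let $\tilde B_a$ be the set of $j$ for which $\tilde n_j$ is a nonzero vector on the line of $B_a$. By (7), if $j\in\tilde B_a$ and $\Psi_{ji}\ne0$, then $i\in B_a$. Likewise, if $i\in B_a$ and $(\Psi^{-1})_{ij}\ne0$, then $j\in\tilde B_a$. Hence
$$\operatorname{span}\{d\psi_j:j\in\tilde B_a\}=\operatorname{span}\{dz_i:i\in B_a\}.\tag{8}$$

*Step 2: one assignment works everywhere.* Fix $a\ge1$. For each index set $I$ of size $|B_a|$, consider the points of $\Omega$ at which $\partial_i\psi_j=0$ for all $j\in I$ and $i\notin B_a$. These finitely many sets are closed in $\Omega$, and they are pairwise disjoint because $D\psi$ is invertible. They cover $U$ by (8), so they cover $\Omega$. By connectedness, one of them is all of $\Omega$.

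Thus (8) holds everywhere with fixed, disjoint sets $\tilde B_a$. Permute the components of $\psi$ so that $\tilde B_a=B_a$. Since both domains are boxes, $\psi_{B_a}$ depends only on $z_{B_a}$, and $(\psi^{-1})_{B_a}$ depends only on $\tilde z_{B_a}$. This gives the diffeomorphisms $\psi^a$ for $a\ge1$.

*Step 3: the class $B_0$.* Write $z=(x,y)$ with $x=z_{B_0}$. We have shown that $\psi(x,y)=(g_y(x),\chi(y))$ with $\chi$ a diffeomorphism. Each $g_y$ is then a diffeomorphism between the corresponding boxes. Writing $\tilde p_u$ for the density of $\psi_\#p_u$, the change of variables formula reads
$$p_{u,B_0}(x)\,p_{u,-B_0}(y)=\tilde p_{u,B_0}(g_y(x))\,|\det Dg_y(x)|\cdot\tilde p_{u,-B_0}(\chi(y))\,|\det D\chi(y)| .$$
Integrating in $x$ shows that the last two factors multiply to $p_{u,-B_0}(y)$. Cancel them and take log ratios between kernels to obtain
$$\sum_{i\in B_0}\rho_i(x_i)=\sum_{j\in B_0}\tilde\rho_j(g_y(x)_j).$$
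Differentiating in $y$ gives $\tilde G_{B_0}\,\partial_yg_y=0$. Since $\tilde G$ is injective over $U$, we have $\partial_yg_y=0$ on $U$, and by continuity on $\Omega$. □

*Proof of Theorem 2.* The last sentence of the theorem is Lemma D.1.

Split two minimal charts $\psi,\psi'$ as in Lemma D.2. Each factor sends the corresponding marginal of every $p_u$ to a product law. Replacing a factor of one chart by the matching factor of the other therefore gives another chart.

For $j\in B_a$, the vector field $\partial/\partial\tilde z_j$ is determined by $\psi^a$ alone. So is the number $|J(\psi)\cap B_a|$. If this number differed between $\psi$ and $\psi'$, a replacement would give a chart with fewer than $k$ target coordinates. Call the common value $k_a$.

Fix $z\in U$. Let $\mathcal E_a=\operatorname{span}\{d\psi_j:j\in J(\psi)\cap B_a\}$, and define $\mathcal E_a'$ likewise. Both are $k_a$-dimensional subspaces of $\operatorname{span}\{dz_i:i\in B_a\}$. Then
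$$\operatorname{rank}D(C_\psi,C_{\psi'})(z)-k=\sum_a\ell_a,\qquad \ell_a:=\dim(\mathcal E_a+\mathcal E_a')-k_a=k_a-\dim(\mathcal E_a\cap\mathcal E_a').$$

If $k_a=0$, then $\ell_a=0$. Otherwise $\partial\phi/\partial z_{B_a}$ is not identically zero, so Condition R makes it nonzero at $z$. Its rows lie in $\mathcal E_a\cap\mathcal E_a'$ by the chain rule. Therefore
$$\ell_a\le k_a-1\qquad\text{and}\qquad \ell_a\le|B_a|-k_a .$$
Adding these gives $2\ell_a\le|B_a|-1$. Summing over $a$ and using (6) gives $2\sum_a\ell_a\le\kappa$.

The rows of $D\phi$ lie in the row spaces of both $DC_\psi$ and $DC_{\psi'}$, so $\sum_a\ell_a\le k-q$. The bound $d-k$ holds because the total rank is at most $d$. Finally, a continuous matrix function attains its maximal rank on an open set, which meets $U$. This proves (2). □

## E PROOF OF GENERIC TARGET IDENTIFICATION

Call $g\in\mathcal P$ *bad* if, for $\phi=\phi_0+g$, some chart $\psi$ and some $j\notin J(\psi)$ have $\partial z_J/\partial\tilde z_j\not\equiv0$.

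If $g$ is not bad, then $z_J$ is a function of $C_\psi$ in every chart, and the span of $dz_J$ is contained in that of $dC_\psi$. Hence $|J(\psi)|\ge k$, and the identity chart is minimal. When $|J(\psi)|=k$ the spans agree everywhere, so $C_\psi$ is also a function of $z_J$. It remains to show that the bad polynomials form a null set.

**The case $k=1$.** For each interval with rational endpoints, the $g$ for which $\phi'$ vanishes on that interval lie in a proper affine subspace of $\mathcal P$. Outside this countable union, $\phi'\ne0$ on a dense set. The identity $\phi'\,\partial z_J/\partial\tilde z_j=0$ and continuity then show that $g$ is not bad. Assume from now on that $k\ge2$.

**Step 1: reading $z_J$ from the contrasts.** Let $\nu=\operatorname{rank}G\le d$. Near each point of $U$, some $\nu$ components $\bar\rho$ of $\rho$ form a submersion with $\ker D\bar\rho=\ker G$. Since $\delta=0$, the differential $dz_J$ vanishes on this kernel. The submersion theorem gives a neighborhood $N$ and a $C^3$ map $\Pi$ on the open set $\bar\rho(N)$ such that $z_J=\Pi(\bar\rho(z))$ on $N$. Cover $U$ by countably many such patches. They depend on neither $g$ nor $\psi$.

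**Step 2: two equations on a hypersurface.** Let $g$ be bad, with witnesses $\psi$ and $j$. Choose a point $z^0$ in some patch $N$ at which $\partial z_J/\partial\tilde z_j\ne0$. Let $Q=\{z\in N:\psi_j(z)=\psi_j(z^0)\}$.

By (3), the first and second derivatives of $\bar\rho\circ\psi^{-1}$ in $\tilde z_j$ are constant on $Q$. Call them $x,y\in\mathbb R^\nu$. On $Q$, the first and second derivatives of $z_J$ in $\tilde z_j$ are then
$$\xi=D\Pi(\bar\rho(z))\,x,\qquad \zeta=D^2\Pi(\bar\rho(z))[x,x]+D\Pi(\bar\rho(z))\,y .$$
These are $C^1$ functions of $(z,x,y)$ that make no further reference to $\psi$. Because $\phi\circ\psi^{-1}$ does not depend on $\tilde z_j$,
$$\nabla\phi\cdot\xi=0,\qquad \nabla^2\phi[\xi,\xi]+\nabla\phi\cdot\zeta=0\qquad\text{on }Q,\tag{9}$$
where the derivatives of $\phi$ are taken in $z_J$.

Near $z^0$ we have $\xi\ne0$, and $Q$ is a graph expressing some coordinate $z_i$ in terms of $z_{-i}$. Choose $i'\in J\setminus\{i\}$ and put $M=2\nu+1$. Pick $M$ points of this graph whose coordinates $z_{-i}$ are rational and whose $i'$th coordinates are distinct.

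**Step 3: dimension count.** There are countably many choices of the patch, the index $i$, and the rational coordinates. Fix one. The remaining unknowns are $x$, $y$, and the $M$ values of $z_i$. They range over the open set $\mathcal O\subseteq\mathbb R^{2\nu+M}$ on which all $M$ points lie in $N$ and have $\xi\neq0$. Evaluating the left sides of (9) at these points defines a $C^1$ map
$$\mathcal F:\mathcal P\times\mathcal O\to\mathbb R^{2M},$$
which is affine in $g$.

The $M$ points have distinct projections $z_J$. Polynomials of degree at most $3M-1\le6d+2$ realize arbitrary derivatives through order two at $M$ distinct points. Indeed, for each point, take the product of the cubes of $M-1$ affine functions, each vanishing at one other point and not at the given one, and multiply it by an arbitrary quadratic.

Since $\xi\ne0$ at each point, the derivative of $\mathcal F$ in $g$ is therefore surjective. So $\mathcal F^{-1}(0)$ is empty or a $C^1$ manifold of dimension
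$$\dim\mathcal P+2\nu+M-2M=\dim\mathcal P-1 .$$
Its projection to $\mathcal P$ is null. Every bad $g$ lies in one of countably many such projections, which proves Theorem 3. □

## F IDENTIFICATION BOUNDARIES AND COUNTEREXAMPLES

**Counterexample F.1** (Minimality is needed at rank $2d-1$)**.** This is the standard Gaussian rotation. Let $d=2$, and let the kernels be isotropic Gaussians whose contrasts span $z_1$, $z_2$, and $z_1^2+z_2^2$ modulo constants. Then $\operatorname{rank}M_\rho=3$, and every rotation is a chart. For $\phi=z_1$, a rotation by $\pi/4$ has two target coordinates. The individual coordinates are thus not identified, and neither is the block if nonminimal charts are admitted. Theorem 2 still identifies $z_1$ among minimal charts.

**Proposition F.2** (When no scalar target helps)**.** *Suppose the kernels are $C^\infty$ and do not depend on the history, and $\rho$ contrasts each of them with one reference kernel $p_0$. In the setting of Section 3.3, let $k<d$, $\delta\ge2$, and $\operatorname{rank}G\le d-3$. For every scalar $C^\infty$ function $\phi(z_J)$, some diffeomorphism $\psi$ of $\Omega$ preserves $\phi$ and every $p_u$, although $\psi_J$ is not a function of $z_J$.*

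*Proof.* Choose an open subset of $U$ on which $(\rho,\phi)$ has constant rank. The kernel of its derivative has codimension at most one in $\ker G$. It therefore has dimension at least two and a nonzero projection onto the coordinates in $J$. The rank theorem gives local coordinates $y$ around a point $z^0$ such that $(\rho,\phi)$ does not depend on $y_1,y_2$, and $\partial z_J/\partial y_1\ne0$ at $z^0$.

Let $\hat p$ be the density of $p_0$ in these coordinates. Let $\chi$ be smooth, compactly supported in the coordinate patch, and equal to $y_2$ near $z^0$. The vector field
$$\hat p^{-1}\big(\partial_{y_2}\chi\ \partial_{y_1}-\partial_{y_1}\chi\ \partial_{y_2}\big)$$
is divergence-free with respect to $p_0$ and annihilates $\rho$ and $\phi$. Its flow thus preserves $p_0$, $\rho$, and $\phi$, and hence every $p_u$.

For a small positive time, the flow map $\psi$ has $\psi_J(z^0)\ne z_J^0$. Since $k<d$, some point $z'$ outside the support of $\chi$ has $z_J'=z_J^0$, and there $\psi_J(z')=z_J^0$. So $\psi_J$ is not a function of $z_J$. □
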